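# Instance-Optimal Local Differential Privacy for Network Assortativity

Claude

*Autonomous unpublished manuscript*

## Abstract

The assortativity coefficient measures whether the two ends of an edge tend to have similar degrees. Ma, Ouyang and Hu gave three private algorithms for its numerator, the assortativity factor, and bounded their mean squared error (MSE). How small this error can be was left open.

We answer this question under edge local differential privacy (LDP) with a constant privacy budget, separately for each degree sequence in a broad class. Let $M$ be the number of edges, and let $V_p$ be the sum of the $p$-th powers of the absolute deviations of the degrees from their mean. With one round, the optimal MSE is $\Theta(V_2^2/M^2)$, so the best possible error has the order of the variance-to-mean ratio of the degrees. With two or more rounds, it is $\Theta(V_4/M^2)$ whenever the network is sparse or its degrees are heterogeneous. Our estimators are unbiased and use only the numbers of nodes and edges, while the lower bounds hold even for protocols that know the exact degree distribution. No logarithmic factor is lost, and the characterization extends to the coefficient itself. For power-law degrees with exponent 3 on $n$ nodes, the optimal MSE is $\Theta(\log^2 n)$ in one round and $\Theta(1)$ in two. The earlier bounds were $O(n^2)$ and $\tilde O(n)$.

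## 1 Introduction

Networks with the same degrees can be wired very differently. In some, well-connected nodes link to each other, and in others they link mainly to poorly connected nodes. Newman's assortativity coefficient $r$ [14] summarizes this behavior in one number. In a social network it depends on who is friends with whom, which users may not want to disclose.

Edge local differential privacy [15] lets each user randomize her reports before an untrusted data collector sees them. Assortativity is difficult in this model because each of its terms combines an edge with two degrees, and no user knows both degrees.

Ma, Ouyang and Hu [13] began the study of this problem. They estimate the numerator $r_u$ of $r$ on a network with $n$ nodes, $M$ edges and maximum degree $d_{\max}$. For their one-round LDP algorithm they prove
$$
\mathrm{MSE}=O\!\left(\frac{n^3d_{\max}^2+n^2d_{\max}^4}{M^2}+\frac{n^3d_{\max}^6}{M^4}\right).
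$$
They obtain smaller bounds with a trusted shuffler or with two-hop views, and they ask for tight bounds. Later work on walk counting [10] gives squared error $\tilde O(nd_{\max}^4/M^2)$ in two rounds for the edge-dependent term of $r_u$.

This paper determines the optimal error as a function of the degree sequence. Write $V_p=\sum_i|d_i-d_{avg}|^p$. Our contributions are the following.

- **One round.** For every admissible degree sequence (Definition 5.3), the optimal MSE is $\Theta(V_2^2/M^2)$. The lower bound is our main technical result. It allows arbitrary randomizers, public coins, and reports from both ends of every edge.
- **Any number of rounds.** For admissible sequences that are sparse or heterogeneous, the optimal MSE is $\Theta(V_4/M^2)$, and two rounds attain it.
- **The coefficient itself.** The same statements hold for $r$, after dividing by the square of its denominator. On bounded-degree networks, no one-round protocol estimates $r$ consistently.
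- **Worst-case rates.** Over a wide range of $n$, $M$ and $d_{\max}$, the optimal MSE is $\Theta(d_{\max}^2)$ in one round and $\Theta(d_{\max}^3/M)$ in two or more. The latter needs neither a shuffler nor extended views. It is never of larger order than any bound in [13], and it improves on the bound from [10] by a factor $d_{\max}/d_{avg}$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms, and Section 5 gives the lower bounds and the main theorem. Section 6 discusses limitations and Section 7 concludes. The longer proofs are in the Supplementary Material.

## 2 Related Work

### 2.1 Non-private network assortativity analysis

The coefficient is due to Newman [14]. Among graphs with the same degrees, it is an affine function of the sum of $d_id_j$ over the edges, a quantity studied by Li, Alderson, Doyle and Willinger [12]. Our hard instances vary this sum by the classical degree-preserving switch of two edges. To control switches we use the sum of the $d_{\max}$ largest degrees, as Gao and Ohapkin [7] do.

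### 2.2 Private graph statistics

The closest work is [13], whose model we keep. Twice the sum of $d_id_j$ over the edges is the number of three-edge walks. Betzer, Suppakitpaisarn and Hillebrand [2] studied walk counts under edge LDP. Hu, Wang and Dong [10, Theorem 4.4] estimate three-edge walks in two rounds with error $\tilde O(\sqrt n\,d_{\max}^2)$. Chen and Peng [3] show that, with interaction, $\tilde\Theta(\sqrt n\,d_{\max}^2)$ is the worst-case error for counting any connected four-node pattern. These guarantees depend only on $n$ and $d_{\max}$, so they do not distinguish a network with a few hubs from one in which every node is a hub.

One-round lower bounds are known for stars and triangles [11, 6]. They are worst-case bounds for subgraph counts. Rutter, Liu and Rahimian [16] study private indices of mixing by node attributes rather than degrees. We know of no earlier lower bound for degree assortativity under LDP.

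We borrow several tools. Unbiased estimation of polynomials from Laplace reports comes from [8], and the use of it for $r_u$ from [13]. Ordering users by noisy degrees appears in [9]. Our interactive lower bound follows the argument for private summation [1], which [6] transferred to graphs. The expansion in Lemma D.2 is modeled on the loop series of Chertkov and Chernyak [4].

## 3 Preliminary

### 3.1 Notations

Let $G$ be a simple undirected graph on users $v_1,\dots,v_n$, with edge set $E$ and $M=|E|$. User $v_i$ holds the neighbor list $\mathbf a_i=(a_{ij})_j\in\{0,1\}^n$ and has degree $d_i$. We assume $d_{avg}=2M/n\ge1$.

**Table 1: Basic notations**

| Symbol | Description |
|---|---|
| $x_i$ | centered degree $d_i-d_{avg}$ |
| $X$ | $\sum_{\{v_i,v_j\}\in E}x_ix_j$ |
| $V_p$ | $\sum_i\lvert x_i\rvert^p$ |
| $N_p$ | $\sum_i(\lvert x_i\rvert+1)^p$ |
| $d_{(i)}$ | $i$-th largest degree |
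| $\tau$ | median degree $d_{(\lceil n/2\rceil)}$ |
| $W_p$ | $\sum_{i=2}^{n-1}\lvert d_{(i)}-\tau\rvert^p$ |
| $J$ | sum of the $d_{\max}$ largest degrees |

A *degree sequence* $\mathbf d$ is a list of integers $n>d_{(1)}\ge\dots\ge d_{(n)}\ge1$ with even sum $2M$. The class $\mathcal G(\mathbf d)$ consists of the graphs that have these degrees in any order.

### 3.2 Assortativity Coefficient

Choose a uniformly random edge and orient it at random. The *assortativity factor* $r_u$ is the covariance of the degrees at its two ends, and $r_d$ is the variance of either one. If $r_d>0$, the *assortativity coefficient* is $r=r_u/r_d\in[-1,1]$.

Covariances are invariant under shifts, and $\sum_i d_ix_i=V_2$. Hence
$$
r_u=\frac XM-\frac{V_2^2}{4M^2},\qquad
r_d=\frac1{2M}\sum_i\left(x_i^3+d_{avg}x_i^2\right)-\frac{V_2^2}{4M^2}. \tag{1}
$$
On $\mathcal G(\mathbf d)$, only $X$ varies.

### 3.3 Differential Privacy

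A randomizer $\mathcal R_i$ provides *$\varepsilon$-edge LDP* [15] if
$$\Pr[\mathcal R_i(\mathbf a)\in S]\le e^\varepsilon\Pr[\mathcal R_i(\mathbf a')\in S]$$
for every event $S$ and all lists $\mathbf a,\mathbf a'$ that differ in one bit. In a *one-round* protocol, the users independently apply such randomizers, which may be selected by public coins.

In a multi-round protocol, a reply may also depend on the transcript so far. The inequality must then hold for each user's whole sequence of replies, whatever the others send. Private coins are independent across users.

A protocol provides *$(\varepsilon,\delta)$-edge decentralized DP (DDP)* [17] if its whole transcript is $(\varepsilon,\delta)$-differentially private under a change of one edge. In this model users may have extended views, such as their two-hop neighborhoods. An edge occurs in two lists, so $\varepsilon$-edge LDP implies $(2\varepsilon,0)$-edge DDP.

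We use two standard mechanisms [5].

- **Laplace mechanism.** Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a query that changes by at most $\Delta$ per bit provides $\varepsilon$-edge LDP.
- **Randomized response.** Flipping each bit with probability $\eta=1/(e^\varepsilon+1)$ provides $\varepsilon$-edge LDP. If $\tilde a$ is the reported bit, then $\hat a=(\tilde a-\eta)/(1-2\eta)$ is unbiased, and its variance depends only on $\varepsilon$.

### 3.4 Utility Metrics

For a class $\mathcal C$ of graphs, define
$$
\mathcal E_t(\mathcal C)=\inf\ \max_{G\in\mathcal C}\ \mathbb E\left[(\hat r_u-r_u(G))^2\right].
$$
The infimum is over all $\varepsilon$-edge LDP protocols with at most $t$ rounds, and $t=\infty$ allows any finite number. The protocols may be biased and may be designed for $\mathcal C$. We abbreviate $\mathcal E_t(\mathcal G(\mathbf d))$ to $\mathcal E_t(\mathbf d)$.

As in [13], $\varepsilon>0$ is a constant. Implied constants may depend on it.

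## 4 Schemes

We give a one-round algorithm $\mathbf{Center_{ru}}$ and a two-round algorithm $\mathbf{Orient_{ru}}$. Table 2 compares them with earlier ones. Its last column evaluates each bound on the power law $d_{(i)}\approx\sqrt{n/i}$.

**Table 2: Squared-error guarantees**

| Algorithm | Model | Bound | Power law |
|---|---|---|---|
| $\mathbf{Local_{ru}}$ [13] | LDP, 1 round | $\frac{n^3d_{\max}^2+n^2d_{\max}^4}{M^2}+\frac{n^3d_{\max}^6}{M^4}$ | $n^2$ |
| $\mathbf{Center_{ru}}$ | LDP, 1 round | $\frac{N_2^2+d_{avg}^2N_2}{M^2}$ | $\log^2n$ (optimal) |
| $\mathbf{Shuffle_{ru}}$ [13] | shuffler, $0<\alpha<1$ | $\frac{n^{1+\alpha}d_{\max}^4}{M^2}+\frac{n^3d_{\max}^2}{M^2\log^2n}+\frac{n^3d_{\max}^6}{M^4\log^2n}$ | $n^2/\log^2n$ |
| $\mathbf{Decentral_{ru}}$ [13] | DDP, two-hop views | $\frac{n^3d_{\max}^6}{M^4}$ | $n^2$ |
| Walk counting [10]† | LDP, 2 rounds | $\tilde O\big(\frac{nd_{\max}^4}{M^2}\big)$ | $\tilde O(n)$ |
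| $\mathbf{Orient_{ru}}$ | LDP, 2 rounds | $\frac{N_4+d_{avg}^2N_2}{M^2}$ | $1$ (optimal) |

† A high-probability bound for the term $M^{-1}\sum_{E}d_id_j$.

*Remark.* Following [13], we treat $M$ as a public parameter. Privacy holds for all inputs, whichever value of $M$ is announced.

Both algorithms collect degrees with Laplace noise of scale $b=2/\varepsilon$. For $k=2,3,4$, put $P_k(z)=z^k-k(k-1)b^2z^{k-2}$. From noisy centered degrees $\tilde x_i$ and an estimate $\hat X$ of $X$, the collector computes
$$
\hat Y=\sum_iP_4(\tilde x_i)+\sum_{i\ne j}P_2(\tilde x_i)P_2(\tilde x_j),\qquad
\hat r_u=\frac{\hat X}M-\frac{\hat Y}{4M^2}. \tag{2}
$$

### 4.1 One-Round LDP Algorithm with Centered Degrees

The users send the same kinds of reports as in $\mathbf{Local_{ru}}$. The collector, however, centers the degrees before multiplying them by noisy edges.

> **Algorithm 1: $\mathbf{Center_{ru}}$**
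> 1. User $v_i$ sends $\tilde d_i=d_i+\mathrm{Lap}(b)$. She also sends the bits $a_{ij}$, $j<i$, through randomized response with budget $\varepsilon/2$.
> 2. The collector sets $\tilde x_i=\tilde d_i-d_{avg}$ and $\hat X=\sum_{j<i}\hat a_{ij}\tilde x_i\tilde x_j$.
> 3. The collector returns $\hat r_u$ from (2).

**Theorem 4.1.** *$\mathbf{Center_{ru}}$ provides $\varepsilon$-edge LDP.*

*Proof.* Each user composes two mechanisms with budget $\varepsilon/2$. The rest is post-processing. ∎

**Theorem 4.2.** *On every graph, $\mathbf{Center_{ru}}$ is unbiased and*
$$
\mathrm{MSE}=O\!\left(\frac{N_2^2+d_{avg}^2N_2}{M^2}\right)=O(d_{\max}^2).
$$

Centering improves the actual error as well as the bound. Conditioning on the noisy degrees shows that $\mathbf{Local_{ru}}$ has MSE $\Omega(\sum_{j<i}d_i^2d_j^2/M^2)$. Suppose that $V_2=\Theta(nd_{avg})$ and $d_{\max}=O(d_{avg})$, as in a moderately dense Erdős–Rényi graph. Then that MSE is $\Omega(d_{avg}^2)$, while Theorem 4.2 gives $O(1)$.

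The algorithm uses $O(n^2)$ time and space.

### 4.2 Two-Round LDP Algorithm with Oriented Edges

A second round removes the need for randomized response. Each edge is assigned to its endpoint with the larger $|\tilde x_i|$, so each user's noise scales with her own centered degree. Write $j\prec i$ if $(|\tilde x_j|,j)$ is lexicographically smaller than $(|\tilde x_i|,i)$.

> **Algorithm 2: $\mathbf{Orient_{ru}}$**
> 1. User $v_i$ sends $\tilde d_i=d_i+\mathrm{Lap}(b)$.
> 2. The collector broadcasts all values $\tilde x_i=\tilde d_i-d_{avg}$.
> 3. User $v_i$ sends $y_i=\tilde x_i\sum_{j\prec i}a_{ij}\tilde x_j+\mathrm{Lap}(b\,\tilde x_i^2)$.
> 4. The collector sets $\hat X=\sum_iy_i$ and returns $\hat r_u$ from (2).

**Theorem 4.3.** *$\mathbf{Orient_{ru}}$ provides $\varepsilon$-edge LDP.*

*Proof.* The first round uses budget $\varepsilon/2$. Given the broadcast, changing one bit of $\mathbf a_i$ changes the query in step 3 by at most $\tilde x_i^2$. So the second round also uses budget $\varepsilon/2$. ∎

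**Theorem 4.4.** *On every graph, $\mathbf{Orient_{ru}}$ is unbiased and*
$$
\mathrm{MSE}=O\!\left(\frac{N_4+d_{avg}^2N_2}{M^2}\right)=O\!\left(\frac{d_{\max}^3}M\right).
$$

Each user uploads two numbers. Apart from the broadcast, the algorithm uses $O(n+M)$ time and space when lists are stored sparsely.

### 4.3 Computing the Assortativity Coefficient

No further reports are needed to estimate $r$. Set
$$
\hat r_d=\frac1{2M}\sum_i\big(P_3(\tilde x_i)+d_{avg}P_2(\tilde x_i)\big)-\frac{\hat Y}{4M^2}.
$$
Let $\hat r$ minimize $|\hat r_u-z\hat r_d|$ over $z\in[-1,1]$. When $\hat r_d\neq0$, this is the ratio $\hat r_u/\hat r_d$ clipped to $[-1,1]$.

**Theorem 4.5.** *If $r_d>0$, the MSE of $\hat r$ satisfies the bound of Theorem 4.2 or 4.4, respectively, divided by $r_d^2$.*

## 5 Optimality Evaluation

### 5.1 Lower Bounds for a Fixed Degree Sequence

In both theorems below, $\mathbf d$ is any degree sequence with $n\ge400$ and $J\le M/4$.

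**Theorem 5.1.** *$\mathcal E_\infty(\mathbf d)=\Omega(W_4/M^2)$. The same bound holds for $(\varepsilon,\delta)$-edge DDP protocols with $\delta\le e^{-3\varepsilon}/8$ in which users see only their own lists.*

**Theorem 5.2.** *$\mathcal E_1(\mathbf d)=\Omega(W_2^2/M^2)$.*

Both proofs plant stars in a graph with degrees $\mathbf d$ and switch edges between the stars. For Theorem 5.1, the stars are paired in advance and each pair hides one bit.

For Theorem 5.2, the switched edges are paired at random, and either all switches raise $X$ or none does. We also permute the labels inside each star, so a user cannot tell whether a new neighbor is a center or a leaf. The main difficulty is that both ends of a new edge see it, which makes their reports dependent. Lemma D.2 shows that the reports are close in total variation to those of an experiment in which the two ends choose their partners independently. It handles all scales of degree at once, which is why no logarithm is lost.

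### 5.2 Optimal Rates

**Definition 5.3.** Fix $\gamma\in(0,1]$. A degree sequence with $n\ge400$ is *admissible* if

1. $J\le M/4$;
2. $d_{(2)}-d_{(n-1)}\ge\gamma\,(d_{(1)}-d_{(n)})$;
3. $V_2\ge\gamma\max\{n,d_{avg}^2\}$.

The first condition leaves room to rewire. The second says that the range of the degrees is not due only to the two extreme nodes. The third excludes almost exactly regular sequences. If $d_{avg}\le\sqrt n$, it only asks that the variance of the degrees be at least $\gamma$.

**Theorem 5.4 (Main theorem).** *For every admissible $\mathbf d$, with constants depending only on $\varepsilon$ and $\gamma$,*
$$
\mathcal E_1(\mathbf d)=\Theta\!\left(\frac{V_2^2}{M^2}\right),\qquad
\Omega\!\left(\frac{V_4}{M^2}\right)\le\mathcal E_\infty(\mathbf d)\le\mathcal E_2(\mathbf d)\le O\!\left(\frac{V_4+d_{avg}^2V_2}{M^2}\right).
$$
*If also $V_2=\Omega(nd_{avg}^2)$, which is automatic when $M=O(n)$, then*
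$$
\mathcal E_t(\mathbf d)=\Theta\!\left(\frac{V_4}{M^2}\right)\qquad\text{for all }2\le t\le\infty.
$$
*The upper bounds are attained by $\mathbf{Center_{ru}}$ and $\mathbf{Orient_{ru}}$, which know only $n$ and $M$. All statements hold for the coefficient $r$ with the rates divided by $r_d^2$.*

*Proof.* Let $p\in\{2,4\}$. Condition 3 gives $V_2\ge\gamma n$ and $V_4\ge V_2^2/n\ge\gamma^2n$, so $N_p\le2^p(V_p+n)=O(V_p)$. It also gives $d_{avg}^2=O(V_2)$. The upper bounds now follow from Theorems 4.2 and 4.4.

By condition 2,
$$
(d_{(1)}-\tau)^p+(\tau-d_{(n)})^p\le(d_{(1)}-d_{(n)})^p\le(2/\gamma)^pW_p.
$$
The inequalities of Minkowski and Jensen give $V_p\le2^p\sum_i|d_i-\tau|^p$. Hence $V_p=O(W_p)$, and Theorems 5.1 and 5.2 give the lower bounds.

If $V_2=\Omega(nd_{avg}^2)$, then $d_{avg}^2V_2=O(V_2^2/n)=O(V_4)$.

Finally, $r_d$ is a positive constant on $\mathcal G(\mathbf d)$, so an estimate of $r$ yields an estimate of $r_u$. This transfers the lower bounds to $r$. Theorem 4.5 gives the upper bounds. ∎

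**Power laws.** Take $d_{(i)}=\lceil\sqrt{n/i}\,\rceil$, and add one to $d_{(1)}$ if parity requires it. Then $M=\Theta(n)$, $J=\Theta(n^{3/4})$, $V_2=\Theta(n\log n)$ and $V_4=\Theta(n^2)$. The sequence is admissible for large $n$, so $\mathcal E_1=\Theta(\log^2n)$ and $\mathcal E_\infty=\Theta(1)$.

**Bounded degrees.** If $\mathbf d$ is admissible and $d_{\max}=O(1)$, then $r_d=\Theta(1)$, because $r_d\ge V_2/(2M)$. The optimal MSE for $r$ is therefore $\Theta(1)$ in one round and $\Theta(1/n)$ in two.

We can also express the result in the parameters of [13].

**Corollary 5.5.** *Let $n\ge400$, $M\ge n$ and $4M/n\le D\le n/32$ be integers. Let $\mathcal C$ be the class of graphs with $n$ nodes, $M$ edges and maximum degree at most $D$. Then*
$$
\mathcal E_1(\mathcal C)=\Theta(D^2),\qquad \mathcal E_t(\mathcal C)=\Theta(D^3/M)\quad(2\le t\le\infty).
$$
*If $M=O(n)$, the rate $\Theta(D^3/M)$ is also optimal under interactive $(\varepsilon,\delta)$-edge DDP with $\delta\le e^{-3\varepsilon}/8$, even if every user sees her whole connected component.*

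Thus extended views do not lower the worst-case error on sparse networks once a second round is allowed.

## 6 Discussion

Our results have several limits.

- The bounds are tight for each fixed $\varepsilon$, but we have not found the optimal dependence on $\varepsilon$ as it tends to zero.
- The one-round lower bound assumes pure privacy, and none of the lower bounds applies to the shuffle model.
- When the degrees are large and tightly concentrated, the interactive bounds in Theorem 5.4 can differ by the term $d_{avg}^2V_2/M^2$. The one-round characterization has no such gap.
- We keep the assumption that $M$ is public.

The work is theoretical. We have not optimized constants or run experiments.

## 7 Conclusion

For admissible degree sequences, the optimal one-round error for assortativity under edge LDP is set by the second central moment of the degrees. On sparse or heterogeneous networks, the optimal interactive error is set by the fourth central moment, and two rounds reach it. In both cases, knowing the degree distribution in advance gains at most a constant factor.

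## Supplementary Material

### A. Proof of Theorems 4.2 and 4.4

Write $\tilde x_i=x_i+Z_i$. The $Z_i$ are independent and symmetric, with $\mathbb EZ_i^2=2b^2$ and $\mathbb EZ_i^4=24b^4$. For $k=2,3,4$,
$$
\mathbb EP_k(\tilde x_i)=x_i^k,\qquad \mathbb V\big(P_k(\tilde x_i)\big)=O\big((|x_i|+1)^{2k-2}\big). \tag{A.1}
$$
The first identity follows by expansion. The second holds because $P_k(x_i+Z_i)-x_i^k$ is a polynomial in $x_i$ and $Z_i$ of degree at most $k-1$ in $x_i$.

We also have $N_1\le\sum_i(d_i+d_{avg}+1)\le6M$.

*The term $\hat Y$.* Let $U_i=P_2(\tilde x_i)-x_i^2$. Then
$$
\hat Y-V_2^2=\sum_i\big(P_4(\tilde x_i)-x_i^4\big)+2\sum_i(V_2-x_i^2)U_i+\sum_{i\ne j}U_iU_j.
$$
The three sums have mean zero. Their variances are $O(N_6)$, $O(N_2^3)$ and $O(N_2^2)$, and each of these is $O(N_2^3)$. Hölder's inequality gives $N_2^3\le N_1^2N_4$. Therefore
$$
\mathbb E\hat Y=V_2^2,\qquad \mathbb V\big(\hat Y/(4M^2)\big)=O(N_4/M^2). \tag{A.2}
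$$

*The term $\hat X$.* In both algorithms,
$$
\mathbb E[\hat X\mid Z]=\sum_{\{v_i,v_j\}\in E}\tilde x_i\tilde x_j=X+\sum_iT_iZ_i+\sum_{\{v_i,v_j\}\in E}Z_iZ_j,
\qquad T_i=\sum_ja_{ij}x_j.
$$
The random terms have mean zero and are uncorrelated. So $\mathbb E\hat X=X$, and (1) and (A.2) show that $\hat r_u$ is unbiased. Moreover,
$$\mathbb V(\mathbb E[\hat X\mid Z])=2b^2\sum_iT_i^2+4b^4M.$$

Apply Cauchy–Schwarz, and then the inequality $|x_i|x_j^2\le\frac13|x_i|^3+\frac23|x_j|^3$ together with $a_{ij}=a_{ji}$. This gives
$$
\sum_iT_i^2\le\sum_{i,j}a_{ij}(d_{avg}+|x_i|)x_j^2
\le\sum_jd_j(d_{avg}+|x_j|)x_j^2
\le2(V_4+d_{avg}^2V_2).
$$
Since $M\le d_{avg}^2N_2$, we get $\mathbb V(\mathbb E[\hat X\mid Z])=O(N_4+d_{avg}^2N_2)$.

For $\mathbf{Center_{ru}}$, the conditional variance $\mathbb V(\hat X\mid Z)$ is $O(\sum_{j<i}\tilde x_i^2\tilde x_j^2)$, whose mean is $O(N_2^2)$. For $\mathbf{Orient_{ru}}$ it is $2b^2\sum_i\tilde x_i^4$, whose mean is $O(N_4)$. The law of total variance, (A.2) and $N_4\le N_2^2$ now give the first bound of each theorem.

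For the second bounds, use $N_p\le(2d_{\max})^{p-1}N_1=O(Md_{\max}^{p-1})$ and $d_{avg}\le d_{\max}\le M$. ∎

### B. Proof of Theorem 4.5

By (1), (A.1) and (A.2), $\hat r_d$ is unbiased and has variance $O((N_4+d_{avg}^2N_2)/M^2)$. Let $\Delta=|\hat r_u-r_u|+|\hat r_d-r_d|$. Both $r$ and $\hat r$ lie in $[-1,1]$, and $r_u=rr_d$. By the definition of $\hat r$,
$$
r_d|\hat r-r|=|r_u-\hat rr_d|\le|\hat r_u-\hat r\hat r_d|+\Delta\le|\hat r_u-r\hat r_d|+\Delta\le2\Delta.
$$
Square and take expectations. ∎

### C. Proof of Theorem 5.1

We first construct the graph used in both lower bounds. Give node $i$ the target degree $d_{(i)}$, and let $\mathrm{vol}(B)$ be the sum of the targets in a set $B$.

**Lemma C.1.** *Let $F$ be a simple graph on a node set $U$ in which no degree exceeds its target. If $\mathrm{vol}(U)+2J<M$, then some simple graph on all $n$ nodes meets every target exactly and induces $F$ on $U$.*

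*Proof.* Among the simple graphs that induce $F$ on $U$ and exceed no target, take one with the most edges. Suppose it misses a target. The total deficit is even, so there are deficient nodes $u,v$, where $u=v$ only if that node lacks at least two edges.

Let $B$ be the union of $U$ and the closed neighborhoods of $u$ and $v$. Each closed neighborhood has at most $d_{\max}$ nodes, so $\mathrm{vol}(B)\le\mathrm{vol}(U)+2J<M$.

No node outside $B$ is deficient, since it could be joined to $u$. The degrees outside $B$ therefore sum to $2M-\mathrm{vol}(B)>\mathrm{vol}(B)$, and some edge $yz$ has both ends outside $B$. Replacing $yz$ by $uy$ and $vz$ contradicts maximality. ∎

Consider edges $cu$ and $c'u'$ in two disjoint stars with centers $c$ and $c'$. The *plus switch* replaces them by $cc'$ and $uu'$. The *minus switch* replaces them by $cu'$ and $c'u$. Both preserve all degrees, and they change $X$ by
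$$
(d_c-d_{u'})(d_{c'}-d_u)\qquad\text{and}\qquad-(d_c-d_{c'})(d_u-d_{u'}), \tag{C.1}
$$
respectively. The changes caused by switches on distinct edges add up.

**Lemma C.2.** *Let $n\ge400$, $J\le M/4$, $p\in\{2,4\}$ and $W_p>0$. There are $K\ge2$, numbers $g_1=g_2\ge\dots\ge g_K>0$ with $\sum_kg_k^p\ge W_p/1900$, and a graph $G_0\in\mathcal G(\mathbf d)$ with the following properties.*

1. *Some induced subgraph of $G_0$ is a disjoint union of $K$ stars. Star $k$ has $m_k=\lceil g_kL/\Gamma\rceil$ leaves, where $L=\sum_kg_k$ and $\Gamma=\sum_kg_k^2$.*
2. *Every plus switch between stars $k\ne l$ raises $X$ by at least $g_kg_l$. No minus switch raises $X$.*

*Proof.* *Centers.* Put $\Delta=\tau-d_{(n-1)}$. Form three lists of nodes, giving each node a *gap*:

- (a) the nodes with $d_{(i)}>\tau$, with gap $d_{(i)}-\tau$;
- (b) the nodes with $0<\tau-d_{(i)}\le\Delta/2$, with gap $\tau-d_{(i)}$;
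- (c) the nodes with $\tau-d_{(i)}>\Delta/2$, with gap $\Delta/2$.

If $\Delta=0$, take (b) and (c) to be empty. Sort each list by nonincreasing gap. Let $\Sigma_a,\Sigma_b,\Sigma_c$ be the sums of the $p$-th powers of the gaps, omitting the first entry of each list.

If $\Delta>0$, list (c) contains nodes $n-1$ and $n$. The first entry of (b) then contributes at most $(\Delta/2)^p\le\Sigma_c$ to $W_p$, and the nodes of (c) other than $n$ contribute at most $2^p\Sigma_c$. In all cases,
$$W_p\le\Sigma_a+\Sigma_b+17\Sigma_c.$$
So some list has sum at least $W_p/19$.

Take the entries of that list in positions $1,2,102,202,\dots$ as centers. Let $g_k$ be their gaps, except that $g_1$ is lowered to $g_2$. By monotonicity, $\sum_kg_k^p\ge W_p/1900$. The list has between $2$ and $n/2$ entries, so $2\le K\le2+n/200\le n/100$.

Each center has target at least $m_k$. In case (c) all gaps are equal, so $m_k=1$. In cases (a) and (b) the gaps are positive integers, so $L\le\Gamma$ and $m_k\le g_k$. A gap in these lists is at most the node's target. For (b) this holds because $\Delta/2\le\tau-\Delta/2$.

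*Leaves.* By Cauchy–Schwarz, $\sum_km_k\le K+L^2/\Gamma\le2K\le n/50$. Take as leaves the $\sum_km_k$ nodes immediately after index $\lceil n/2\rceil$ in case (a), and those immediately before it in the other cases. Distribute them so that centers with larger targets receive leaves with targets at least as large.

Center $k$ differs from $\tau$ by at least $g_k$, and all leaves lie weakly on the other side of $\tau$. Hence (C.1) gives property 2.

*Completion.* Nodes of index at least $n/4$ have target at most $8M/n$. So the leaves have volume at most $0.16M$, and in cases (b) and (c) the centers have volume at most $0.08M$.

In case (a), each center after the second has target at most the average of the 100 list entries ending at it. Also $d_{\max}\ge2$. So the centers have volume at most $d_{(1)}+d_{(2)}+0.02M\le J+0.02M$.

The set $U$ of centers and leaves thus satisfies $\mathrm{vol}(U)+2J\le3J+0.24M<M$. Lemma C.1 gives $G_0$. ∎

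**Lemma C.3.** *Let $G_0$ have an induced subgraph consisting of $2h$ disjoint stars, grouped in pairs. Fix one plus switch in pair $j$, and let $\Delta_j$ be its effect on $X$. Consider the $2^h$ graphs obtained by performing any subset of these switches.*

*Suppose that the views of the users in pair $j$ depend only on switch $j$, and that all other views are fixed. Then every $(\varepsilon,\delta)$-edge DDP protocol with $\delta\le e^{-3\varepsilon}/8$ estimates $X$ with MSE at least $\frac18e^{-4\varepsilon}\sum_j\Delta_j^2$ on one of these graphs.*

*Proof.* Perform switch $j$ according to an independent fair bit $B_j$. Let $\Theta_j$ consist of $B_j$ and the private coins of pair $j$, and let $\Theta_0$ be the remaining private coins. These variables are independent.

Each message is a function of the earlier transcript, including the public coins, and of a single $\Theta_j$. Conditioning on it therefore preserves independence. So the bits are independent given the full transcript $T$, and the average MSE is at least
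$$
\mathbb E\,\mathbb V(X\mid T)=\sum_j\Delta_j^2\ \mathbb E\,\mathbb V(B_j\mid T).
$$

Let $f_0,f_1$ be the densities of $T$ given $B_j=0,1$, and let $S=\{f_0>f_1\}$. A switch changes four edges. Group privacy gives $\int_Sf_0\le e^{4\varepsilon}\int_Sf_1+4e^{3\varepsilon}\delta$, so
$$\int\min(f_0,f_1)=\int_Sf_1+\int_{S^c}f_0\ge e^{-4\varepsilon}(1-4e^{3\varepsilon}\delta)\ge\tfrac12e^{-4\varepsilon}.$$
Consequently,
$$
\mathbb E\,\mathbb V(B_j\mid T)=\int\frac{f_0f_1}{2(f_0+f_1)}\ge\frac14\int\min(f_0,f_1)\ge\frac{e^{-4\varepsilon}}8. \qquad ∎
$$

*Proof of Theorem 5.1.* We may assume $W_4>0$. Apply Lemma C.2 with $p=4$, and pair star $2j-1$ with star $2j$. Since the $g_k$ are nonincreasing and $g_1=g_2$,
$$
\sum_j\Delta_j^2\ge\sum_jg_{2j}^4\ge\frac12\sum_{k\ge2}g_k^4\ge\frac14\sum_kg_k^4=\Omega(W_4).
$$
Lemma C.3 and (1) give the bound under DDP. For LDP, apply the lemma with parameters $(2\varepsilon,0)$. ∎

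### D. Proof of Theorem 5.2

We may assume $W_2>0$. Take $G_0$ from Lemma C.2 with $p=2$, so that $\Gamma\ge W_2/1900$. By (1), it suffices to show that every one-round protocol estimates $X$ with MSE $\Omega(\Gamma^2)$ on some graph in $\mathcal G(\mathbf d)$. Put
$$
\Lambda=e^{4\varepsilon},\qquad\rho=10^{-3}\Lambda^{-2},\qquad w_k=g_k/\sqrt\Gamma.
$$
Then $\sum_kw_k^2=1$.

If $g_1^2>\rho\Gamma/200$, Lemma C.3 applied to the first two stars already gives MSE $\Omega(g_1^4)=\Omega(\Gamma^2)$. From now on, assume $g_1^2\le\rho\Gamma/200$.

**Two ways to choose partners.** Call the edges of the stars *slots*. Slot $s$ has center $c_s$ and leaf $u_s$. A *link* is an unordered pair $e=\{s,t\}$ of slots in different stars $k$ and $l$. For such a link, set
$$
\pi_e=\frac{\rho\,w_kw_l}{m_km_l},\qquad g_e=g_kg_l.
$$
The values $\pi_e$ of the links between stars $k$ and $l$ sum to $\rho w_kw_l$. For a slot $s$ in star $k$, we have $\sum_{e\ni s}\pi_e\le\rho g_kL/(\Gamma m_k)\le\rho$.

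Under the *independent law*, each slot $s$ independently chooses $\xi_s=e$ with probability $\pi_e$ for each link $e\ni s$. It chooses $\xi_s=\varnothing$ with the remaining probability $q_s$. For $e=\{s,t\}$, define
$$
\zeta_{s,e}=\mathbf 1[\xi_s=e]-\pi_e,\qquad
\psi_e=\frac{\zeta_{s,e}\,\zeta_{t,e}}{\pi_e(1-\pi_e)},\qquad
\Psi=\prod_e(1+\psi_e).
$$
The factor $1+\psi_e$ equals $1/\pi_e$ if both slots choose $e$, equals $1/(1-\pi_e)$ if neither does, and is zero otherwise.

The *matched law* has density $\Psi/\mathbb E\Psi$ with respect to the independent law. Under it, the chosen links form a matching $\mathcal M$ on the slots. The probability of a matching is proportional to $\prod_{e\in\mathcal M}z_e$, where $z_e=\pi_e(1-\pi_e)/(q_sq_t)$. Since $1-\rho\le q_s,q_t\le1-\pi_e$,
$$
\pi_e\le z_e\le1.01\,\pi_e.
$$

Put $\mu=\sum_ez_eg_e$. Then
$$
\mu\ge\rho\Gamma\sum_{k<l}w_k^2w_l^2\ge\tfrac12\rho\Gamma(1-w_1^2)\ge\tfrac13\rho\Gamma. \tag{D.1}
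$$
Call $\mathcal M$ *good* if $\sum_{e\in\mathcal M}g_e\ge\mu/2$ and no two of its links join the same two stars.

**Lemma D.1.** *Under the matched law, $\mathcal M$ is good with probability at least $0.91$.*

*Proof.* Deleting $e=\{s,t\}$ from a matching shows that
$$\Pr[e\in\mathcal M]=z_e\Pr[s\text{ and }t\text{ are unmatched}]\le z_e.$$
In the same way, $\Pr[e,f\in\mathcal M]\le z_ez_f$ for $e\ne f$. A given slot is therefore matched with probability at most $1.01\rho$, and so $\Pr[e\in\mathcal M]\ge(1-3\rho)z_e$.

Let $S=\sum_{e\in\mathcal M}g_e$. Then $\mathbb ES\ge(1-3\rho)\mu$ and $\mathbb ES^2\le\mu^2+g_1^2\mu$. Hence $\mathbb E(S-\mu)^2\le6\rho\mu^2+g_1^2\mu$. Markov's inequality and (D.1) give
$$\Pr[S<\mu/2]\le24\rho+4g_1^2/\mu\le0.084.$$
The probability that two links join the same two stars is at most $\sum_{k<l}(1.01\rho w_kw_l)^2\le\rho^2$. ∎

**The users' inputs.** Independently of $\xi$, draw independent uniform permutations $\sigma_k$ of the node sets of the stars. Let $\sigma$ combine them and fix all other nodes.

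Given a sign $\theta\in\{+,-\}$, each slot $s$ receives a *token*. The token is empty if $\xi_s=\varnothing$. If $\xi_s=\{s,t\}$, it is
$$(\sigma c_t,\sigma u_t)\ \text{ for }\theta=+,\qquad(\sigma u_t,\sigma c_t)\ \text{ for }\theta=-.$$

Start from the neighbor lists of the relabeled graph $\sigma G_0$, regarded as sets. For each slot $s$ with a nonempty token $(\alpha,\beta)$, do the following:

- remove $\sigma c_s$ and $\sigma u_s$ from each other's lists;
- insert $\alpha$ in the list of $\sigma c_s$;
- insert $\beta$ in the list of $\sigma u_s$.

These lists need not describe a graph, but the randomizers are defined and private on all lists. For a good matching they do describe a simple graph in $\mathcal G(\mathbf d)$. It is obtained by performing the $\theta$-switch on every link of $\mathcal M$ and then relabeling. By Lemma C.2, this graph satisfies
$$
X\ge X(G_0)+\mu/2\ \text{ if }\theta=+,\qquad X\le X(G_0)\ \text{ if }\theta=-. \tag{D.2}
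$$

Fix the public coins of the protocol. Let $Y_k$ be the reports of the users in star $k$, and let $Y=(Y_1,\dots,Y_K)$. There are finitely many possible lists, so all laws of $Y_k$ have densities with respect to one measure.

The stars form an induced subgraph, so the lists in star $k$ depend only on $\sigma_k$ and the tokens of that star. Changing one token changes at most four bits of these lists. Thus:

> (P) Changing one token of star $k$ changes the density of $Y_k$ by a factor of at most $\Lambda$.

The lists of users outside the stars depend only on $\sigma$, so their reports can be simulated from $\sigma$. Let $\mathsf P^\theta$ and $\mathsf Q^\theta$ be the laws of $(\sigma,Y)$ when $\xi$ has the matched law and the independent law, respectively.

**Lemma D.2.** *For each sign, $\mathrm{TV}(\mathsf P^\theta,\mathsf Q^\theta)\le62\Lambda^2\rho$.*

*Proof.* Fix $\sigma$ and $\theta$. All expectations in this proof use the independent law. Under it, the pairs (choices of star $k$, $Y_k$) are independent over $k$.

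Put $\Phi=\mathbb E[\Psi\mid Y]$. The likelihood ratio of $Y$ is $\Phi/\mathbb E\Phi$, so the total variation distance is
$$
\tfrac12\mathbb E\left|\frac{\Phi}{\mathbb E\Phi}-1\right|
\le\tfrac12|1-\mathbb E\Phi|+\tfrac12\mathbb E|\Phi-1|
\le\sqrt{\mathbb E(\Phi-1)^2}. \tag{D.3}
$$
Expanding the product $\Psi$ gives $\Phi-1=\sum_{H\ne\varnothing}\Phi_H$, where $H$ ranges over sets of links and
$$
\Phi_H=\prod_{e\in H}\frac1{\pi_e(1-\pi_e)}\prod_k\phi_{k,H},\qquad
\phi_{k,H}=\mathbb E\Big[\prod_{s\text{ in star }k}\ \prod_{e\in H,\,e\ni s}\zeta_{s,e}\ \Big|\ Y_k\Big].
$$

*Size of a term.* Let $I$ be a set of links containing a slot $s$. The slot chooses at most one of them, so
$$
\mathbb E\prod_{e\in I}|\zeta_{s,e}|\le(1+|I|)\prod_{e\in I}\pi_e\le\prod_{e\in I}2\pi_e.
$$
Next fix any $i$ slots of star $k$. By (P) and independence, the density of $Y_k$ given their choices varies by a factor of at most $\Lambda^i$. The posterior of these choices given $Y_k$ is therefore at most $\Lambda^i$ times their prior.

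Apply this to the slots that $H$ meets. Each link has two slots and $\pi_e\le\frac12$, so
$$
|\Phi_H|\le\prod_{e\in H}\frac{(2\Lambda\pi_e)^2}{\pi_e(1-\pi_e)}\le\prod_{e\in H}8\Lambda^2\pi_e. \tag{D.4}
$$

*Vanishing terms.* Suppose that some star $k$ meets exactly one link of the multiset $H+H'$. Then one of $\phi_{k,H}$ and $\phi_{k,H'}$ equals $1$. The other has the form $\mathbb E[\zeta_{s,e}\mid Y_k]$, which has mean zero. By independence across stars, $\mathbb E[\Phi_H\Phi_{H'}]=0$.

*Remaining terms.* Let $A_j$ be the sum of $\prod_{e\in H}\pi_e\prod_{e\in H'}\pi_e$ over the pairs of nonempty sets with $|H|+|H'|=j$ in which no star is met exactly once.

A pair with $|H|=a$ can be written as a sequence of $2j$ slots in $2^ja!(j-a)!$ ways, by ordering the links of $H$, then those of $H'$, and orienting each link. For fixed $a$, distinct pairs give distinct sequences.

Among all such sequences of slots, those whose stars are $k_1,\dots,k_{2j}$ have total weight at most $\rho^j\prod_iw_{k_i}$. Also $\sum_{a=0}^j1/(2^ja!(j-a)!)=1/j!$. Hence
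$$
A_j\le\frac{\rho^j}{j!}\sum_{\substack{k_1,\dots,k_{2j}\\\text{no index occurs exactly once}}}\ \prod_iw_{k_i}
=\frac{\rho^j(2j)!}{j!}\,[z^{2j}]\prod_k\big(e^{w_kz}-w_kz\big).
$$
The power series has nonnegative coefficients. Since $e^y-y\le e^{y^2}$ for $y\ge0$, its value at $z=\sqrt j$ is at most $e^j$. The coefficient of $z^{2j}$ is thus at most $(e/j)^j$. With $(2j)!/j!\le(2j)^j$, we get $A_j\le(2e\rho)^j$.

Combining this with (D.4), and using $16e\Lambda^2\rho\le\frac12$,
$$
\mathbb E(\Phi-1)^2\le\sum_{j\ge2}(16e\Lambda^2\rho)^j\le2(16e\Lambda^2\rho)^2\le(62\Lambda^2\rho)^2.
$$
Apply (D.3) and average over $\sigma$. ∎

**Lemma D.3.** *$\mathrm{TV}(\mathsf Q^+,\mathsf Q^-)\le3\Lambda\rho$.*

*Proof.* Under $\mathsf Q^\theta$, the $Y_k$ are independent given $\sigma$. Let $f_k^\theta(y;\sigma)$ be their densities. Let $\bar f_k^\theta(y;\sigma_k)$ be the average of $f_k^\theta$ over all $\sigma_l$ with $l\ne k$. Define $\bar{\mathsf Q}^\theta$ by drawing $\sigma$ and then drawing the $Y_k$ independently from the densities $\bar f_k^\theta$.

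*Comparing $\mathsf Q^\theta$ with $\bar{\mathsf Q}^\theta$.* Fix $k$, $\theta$, $\sigma_k$ and $y$. A slot of star $k$ chooses a link to star $l$ with probability $\beta_l=\rho w_kw_l/m_k$. Only in that event does its token depend on $\sigma_l$.

Changing $\sigma_l$ therefore moves mass at most $\beta_l$ in the law of each of $m_k$ independent tokens. Change these laws one at a time and use (P). The density $f_k^\theta$ changes by a factor of at most
$$(1+\Lambda\beta_l)^{m_k}\le e^{a_l},\qquad a_l=\Lambda\rho w_kw_l\le1.$$

Now reveal the permutations $\sigma_l$, $l\ne k$, one at a time. The ratio of successive conditional expectations of $f_k^\theta$ has conditional mean $1$ and lies in $[e^{-a_l},e^{a_l}]$. Its conditional second moment is at most $1+(e^{a_l}-1)^2\le e^{4a_l^2}$. Therefore
$$
\mathbb E\big[(f_k^\theta)^2\mid\sigma_k\big]\le(\bar f_k^\theta)^2\exp(4\Lambda^2\rho^2w_k^2).
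$$
The bound $\mathrm{KL}(f\|\bar f)\le\log\int f^2/\bar f$ and Jensen's inequality give $\mathbb E\,\mathrm{KL}(f_k^\theta\|\bar f_k^\theta)\le4\Lambda^2\rho^2w_k^2$. Summing over $k$ gives $\mathrm{KL}(\mathsf Q^\theta\|\bar{\mathsf Q}^\theta)\le4\Lambda^2\rho^2$. By Pinsker's inequality,
$$\mathrm{TV}(\mathsf Q^\theta,\bar{\mathsf Q}^\theta)\le\sqrt2\,\Lambda\rho.$$

*Comparing $\bar{\mathsf Q}^+$ with $\bar{\mathsf Q}^-$.* Condition on the choices of the slots of star $k$, and suppose that no two of them point to the same star. After averaging over the $\sigma_l$ with $l\ne k$, the nonempty tokens are independent. Each is a uniform ordered pair of distinct nodes of the star to which it points. This law is the same for both signs.

The probability that two slots point to the same star is at most $\binom{m_k}2\sum_l\beta_l^2\le\rho^2w_k^2/2$. This bounds the total variation distance between $\bar f_k^+$ and $\bar f_k^-$ for every $\sigma_k$. Summing over $k$ gives $\mathrm{TV}(\bar{\mathsf Q}^+,\bar{\mathsf Q}^-)\le\rho^2/2$.

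The triangle inequality now gives $\mathrm{TV}(\mathsf Q^+,\mathsf Q^-)\le2\sqrt2\Lambda\rho+\rho^2/2\le3\Lambda\rho$. ∎

*Proof of Theorem 5.2.* Lemmas D.2 and D.3 give
$$\mathrm{TV}(\mathsf P^+,\mathsf P^-)\le124\Lambda^2\rho+3\Lambda\rho<0.13.$$
This holds for every value of the public coins. It therefore holds for the laws of the whole transcript, with the coins included.

Let $\hat X$ be any estimate computed from the transcript. Guess the sign $+$ exactly when $\hat X>X(G_0)+\mu/4$. The two error probabilities sum to at least $0.87$, so under one sign the guess is wrong with probability at least $0.435$.

Under that sign, Lemma D.1 shows that with probability at least $1/3$ the guess is wrong and $\mathcal M$ is good. On this event the input is a graph in $\mathcal G(\mathbf d)$, and $|\hat X-X|\ge\mu/4$ by (D.2). Hence some graph in $\mathcal G(\mathbf d)$ satisfies
$$
\mathbb E(\hat X-X)^2\ge\frac{\mu^2}{48}\ge\frac{\rho^2\Gamma^2}{432}=\Omega(W_2^2).
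$$
By (1), $\mathcal E_1(\mathbf d)=\Omega(W_2^2/M^2)$. ∎

### E. Proof of Corollary 5.5

The upper bounds are Theorems 4.2 and 4.4. For DDP, run $\mathbf{Orient_{ru}}$ with budget $\varepsilon/2$.

*Lower bounds under LDP.* The hypotheses give $4\le M/(8D)\le n/32$. Give $h=\lfloor M/(8D)\rfloor$ nodes degree $D$, and split the remaining total $2M-hD\ge n$ as evenly as possible among the other nodes. Their degrees lie between $1$ and $\lceil d_{avg}\rceil\le3M/n\le3D/4$.

For this sequence $\mathbf d$ we have $\mathcal G(\mathbf d)\subseteq\mathcal C$ and $\tau\le3D/4$. Moreover,
$$
J\le hD+\frac{3MD}n\le\frac M8+\frac{3M}{32}<\frac M4,\qquad
W_p\ge(h-1)(D/4)^p=\Omega(MD^{p-1}).
$$
Theorems 5.1 and 5.2 give $\mathcal E_\infty(\mathcal C)=\Omega(D^3/M)$ and $\mathcal E_1(\mathcal C)=\Omega(D^2)$.

*Lower bound with extended views.* Take $h'=\lfloor n/(4D+4)\rfloor$ pairs of stars, each star having $D$ leaves and forming its own connected component. They use at most $n/2$ nodes and at most $n/2$ edges.

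At least $n/2>D$ nodes remain, and $M\le nD/4$. The remaining edges can therefore be placed among these nodes with maximum degree at most $D$.

A plus switch within a pair changes $X$ by $(D-1)^2$, and it affects the component of no user outside that pair. Lemma C.3 and (1) give MSE
$$\Omega(h'D^4/M^2)=\Omega(nD^3/M^2),$$
which is $\Omega(D^3/M)$ when $M=O(n)$. ∎
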